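\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,tabularx}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\UF}{\mathrm{UF}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Entry Barriers under Proportional Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entry fees have been proposed as a remedy for low-quality content on platforms that pay creators in proportion to quality. We determine how much such barriers can achieve in the worst case. In our model, $n$ creators with heterogeneous convex costs choose entry and quality simultaneously. The \emph{loss} of a mixed Nash equilibrium compares its expected $L^p$ norm of qualities with the best norm that the platform's budget could buy without the most valuable creator.

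Fix $1<p<\infty$ and let $\Lambda_p(n)=\big((1-1/p)\ln n/\ln\ln n\big)^{1/p}$. We construct a market in which every equilibrium has loss at least $(1-o(1))\Lambda_p(n)$, under any budget-feasible combination of exclusion, personal fees or subsidies, fee reallocation and a common quality floor. Conversely, a platform that knows the costs can guarantee loss at most $(1+o(1))\Lambda_p(n)$ in every equilibrium with one uniform fee, and constant loss when $p=1$ or $p=\infty$. When the costs are unknown, the worst-case loss is $(1+o(1))n^{1-1/p}$ without a fee and $\Theta(n^{(p-1)/p^2})$ with the best uniform fee. The fee $((p-1)/n)^{1/p}$ is then asymptotically optimal, whatever fixed fraction of the fees is returned to the reward pool.
\end{abstract}

\section{Introduction}

Many online content platforms divide a fixed reward pool among creators according to the quality of, or the engagement with, their items. This rule is known as the Proportional Mechanism (PM). It is simple and open to everyone, but each additional item dilutes the pay for all the others. A crowd of cheap, mediocre items can push the pay per unit of quality so low that outstanding items are no longer worth producing.

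\citet{zhu2025} proposed entry barriers as a response. They measure a market by the $L^p$ norm of its qualities, which is total quality at $p=1$ and maximum quality at $p=\infty$. For PM they show that, when costs are ordered, a fee removes the weakest creators first. They also simulate a market of 30 creators with quadratic costs, in which the metrics with $p>1$ first rise and then fall as the fee grows. This leaves three questions open. How close to the optimum can a fee bring the market? Would a more elaborate barrier do better? Which fee should be charged when the costs are unknown?

We answer these questions in the worst case over convex costs, for fixed $p$ and a growing number $n$ of creators who choose entry and quality simultaneously. Our benchmark is the best $L^p$ norm that the budget could buy at cost once the most valuable creator is removed. The \emph{loss} of an equilibrium is the ratio of the benchmark to its expected $L^p$ norm.

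We first consider \emph{tailored} barriers, which are chosen with full knowledge of the costs. A uniform fee achieves constant loss at both $p=1$ and $p=\infty$, so one might expect the same in between. Our main result rules this out. For every $1<p<\infty$ there is a market with ordered costs in which the loss is at least $(1-o(1))\Lambda_p(n)$, where
\[
\Lambda_p(n)=\left(\frac{p-1}{p}\cdot\frac{\ln n}{\ln\ln n}\right)^{1/p}.
\]
The bound holds even if the platform picks the participants, charges or subsidises each one individually, reallocates the fees to the pool, imposes a common quality floor, and selects the equilibrium. It is tight, including the leading constant: in every market, some uniform fee with no reallocation guarantees loss at most $(1+o(1))\Lambda_p(n)$ in every equilibrium.

We then consider \emph{oblivious} barriers, namely uniform fees chosen without knowing the costs. For $1<p<\infty$ and a fee $\xi$ with $1/n\ll\xi\ll1$, the loss in the worst market and equilibrium is asymptotic to $(\xi^{1-p}+n\xi)^{1/p}$, times an explicit constant that depends on the fraction of fees reallocated. The best fee reduces the order of the loss from $n^{1-1/p}$ to its $p$-th root.

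After reviewing related work, we set up the model in Section~\ref{sec:model}. Sections~\ref{sec:tailored} and~\ref{sec:oblivious} treat tailored and oblivious barriers. The appendix contains complete proofs.

\paragraph{Related work}
The market model, the $L^p$ metrics and the question of what entry fees do to them come from \citet{zhu2025}. Their optimality results concern rank-order rewards with identical creators, a setting also studied for nonconvex objectives by \citet{golrezaei2026}. Earlier, \citet{ghosh2011} analysed the elimination of low-quality contributions, and \citet{ghosh2012} showed that taxing entry and rebating the tax to the winner can improve the best contribution. \citet{liu2026} quantify the benefit of shortlisting in rank-order contests with private abilities.

PM is the lottery contest of \citet{tullock1980}. Restricted entry in such contests was studied by \citet{fullerton1999} and \citet{fang2002}. \citet{fulu2010} and \citet{fujiaolu2015} design entry fees and subsidies that maximise the total effort of identical contestants, and allow fees to fund the prize. \citet{fuwu2020} treat heterogeneous contestants and general objectives by biasing the shares. We keep the shares proportional and ask what control of entry can achieve.

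The closest approximation result we know is due to \citet{birmpas2022}. With three quality levels, they show that pure equilibria of PM achieve a quarter of the total quality that the budget could buy. Our constant bound for $p=1$ is a counterpart of theirs, and our contribution concerns $p>1$. Removing one agent from the benchmark follows the practice in competitive auctions \citep{goldberg2006}. Reading a common price off the first-order conditions is a familiar step in the analysis of proportional allocation \citep{johari2004}. A gap of order $\log n/\log\log n$ caused by uniform pay also arises, in a different model, for multi-agent contracts \citep{feldman2026}.

\section{Model}\label{sec:model}

A \emph{market} consists of creators $[n]=\{1,\dots,n\}$, $n\ge2$, with cost functions $c_i:[0,1]\to\mathbb{R}_{\ge0}$. Each $c_i$ is convex, strictly increasing and continuously differentiable, with $c_i(0)=0$. The platform has a budget of $1$. As in \citet{zhu2025}, we assume $c_i(1)>1$, so the budget cannot buy a perfect item.

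\begin{definition}[Entry barrier]\label{def:barrier}
An entry barrier consists of an admitted set $A\subseteq[n]$, a quality floor $\tau\in[0,1]$, a fee $\xi_i\in\mathbb{R}$ for each $i\in A$, and a reward pool $V(S)$ for each $S\subseteq A$, such that
\[
0\le V(S)\le 1+\sum_{i\in S}\xi_i .
\]
The uniform fee $\UF(\xi,\theta)$, for $\xi\ge0$ and $\theta\in[0,1]$, is the barrier with $A=[n]$, $\tau=0$, $\xi_i=\xi$ and $V(S)=1+\theta\xi|S|$.
\end{definition}

A negative fee is a subsidy, and $\theta$ is the fraction of fees reallocated to the pool.

\paragraph{Proportional Mechanism (PM) with a barrier}
The admitted creators move simultaneously. Each either stays out or enters with a quality $q_i\in[\tau,1]$. Let $S$ be the set of entrants and $Q=\sum_{i\in S}q_i$. An entrant has share $x_i=q_i/Q$, or $x_i=1/|S|$ if $Q=0$, and utility
\[
V(S)\,x_i-\xi_i-c_i(q_i).
\]
All other creators have quality, share and utility zero. We write $Q_{-i}=Q-q_i$.

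\paragraph{Nash Equilibrium (NE)}
Throughout, NE means mixed Nash equilibrium. Suppose that a fee leaves a set of survivors who play the PM equilibrium among themselves and can all afford the fee. This is how we read the fee model of \citet{zhu2025}. Such an outcome is a NE of the barrier that admits only the survivors, so the lower bounds in Section~\ref{sec:tailored} apply to it. Our upper bounds concern the simultaneous game above.

\begin{lemma}\label{lem:basic}
In any NE of any barrier, each creator $i$ enters with some probability $\pi_i$ and uses a single quality $y_i$ when she does. Moreover,
\begin{equation}\label{eq:budget}
\sum_i\pi_ic_i(y_i)+\E\Big[1+\sum_{i\in S}\xi_i-V(S)\Big]\le1 .
\end{equation}
Every uniform fee has a NE in every market.
\end{lemma}

Both terms on the left of \eqref{eq:budget} are nonnegative, so each is at most $1$. We write $\mu=\E[Q]=\sum_i\pi_iy_i$.

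\paragraph{Metric and benchmark}
For $1\le p\le\infty$, the $L^p$ metric of a NE is $Z_p=\E\|\q\|_p$. A \emph{plan} is a vector $\z\in[0,1]^n$ with $\sum_ic_i(z_i)\le1$. The benchmark is
\[
\OPT_p=\min_{j\in[n]}\ \max\{\|\z\|_p:\ \z\text{ is a plan with }z_j=0\},
\]
and the \emph{loss} of the NE is $\OPT_p/Z_p$. Removing a creator only strengthens our lower bounds, while our upper bounds rely on it. We put
\[
s=1-1/p .
\]
Asymptotic statements are for fixed $p$ and $n\to\infty$. Their error terms do not depend on the market or the equilibrium.

\paragraph{Example: identical linear costs.}
Let $c_i(q)=2q$, so that $\OPT_p=\frac12$. Without a fee, it is a NE for everyone to produce $(n-1)/(2n^2)$, and the loss is about $n^s$. Under $\UF(\frac15,0)$, it is a NE for two creators to enter with quality $\frac18$. Each earns $\frac14$ before the fee, while a third could earn only $(1-1/\sqrt2)^2<\frac15$. The loss of this NE is at most $4$.

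\section{Tailored Barriers}\label{sec:tailored}

In this section the platform knows the costs. We first bound what any barrier can achieve, and then match the bound with a uniform fee.

\subsection{Lower Bound for Arbitrary Barriers}

With a pool of size $1$ and many entrants, everyone is paid about $1/\mu$ for an extra unit of quality. Reallocating fees raises this rate. However, a higher rate makes creators spend more, which limits the fees they can afford. The next lemma makes this precise, even when entry is random and the pool depends on who enters.

\begin{lemma}\label{lem:rate}
Fix $1<p<\infty$, and suppose that $qc_i'(q)\le\Gamma c_i(q)$ for all $i$ and $q$. In any NE of any barrier with $\mu>0$, define the following sets of creators with $\pi_i>0$:
\[
F=\{i:y_i=\tau\},\qquad
M=\{i:\ y_i\ge\mu^{-1/(p-1)}\ \text{ and }\ c_i'(y_i)\le36\Gamma/\mu\}.
\]
Then $Z_p^p\le\E\|\q\|_p^p\le C_p+\sum_{i\in F\cup M}\pi_iy_i^p$, where $C_p$ depends only on $p$.
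\end{lemma}

Thus, apart from items at the floor, only a window of qualities matters. Items below the window add little to the metric, and items above it are too expensive at the going rate. A barrier can move the window by changing $\mu$. We now spread the benchmark over many more scales than one window can hold.

\paragraph{Example: a market with many quality scales.}
Let $H=\sum_{i=1}^n1/i$ and $\gamma=(\ln H)^2$. Give creator $i$ a target quality and a cost
\begin{equation}\label{eq:hard}
z_i=\tfrac12\,i^{-1/p},\qquad
c_i(q)=\frac{q^p}{H}\Big(1+\big(q/z_i\big)^{\gamma}\Big).
\end{equation}
Her cost is close to $q^p/H$ until she nears her target, and then rises steeply. For large $n$ we have $c_i(1)\ge2^\gamma/H>1$, so this is a market. Both $c_i(q)$ and $c_i'(q)$ increase strictly with $i$ for $q>0$. This is the ordered case in which, by \citet[Proposition~16]{zhu2025}, a fee removes the weakest creators first.

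\begin{theorem}[Limit of entry barriers]\label{thm:lower}
Fix $1<p<\infty$. In the market \eqref{eq:hard}, every NE of every entry barrier has loss at least $(1-o(1))\Lambda_p(n)$. The error term does not depend on the barrier.
\end{theorem}

The targets form a plan, and each block of indices $[e^k,e^{k+1})$ contributes about equally to $\|\z\|_p^p$. There are about $\ln n$ blocks, whereas the window of Lemma~\ref{lem:rate} covers about $(\ln\ln n)/s$ of them.

\subsection{Upper Bound with a Uniform Fee}

For the converse we use the equilibrium to bound what each creator could have produced. A creator who is willing to stay out must find high quality expensive. A creator who always enters must find it expensive to improve.

\begin{lemma}\label{lem:supply}
Consider a NE of $\UF(\xi,\theta)$ with $\xi\le\frac1{16}$. Let $P=\mu/(\E\sqrt{V(S)})^2$, $N=\E|S|$ and $\bar x_i=\E[x_i]$. For every creator $i$, every $z\in[0,1]$ and every $p\in[1,\infty]$:
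\begin{enumerate}
\item If $\pi_i<1$, then $z\le(1+4\sqrt\xi)\,P\,(c_i(z)+\xi)$.
\item If $\pi_i=1$, then $(1-\bar x_i)^2(z-y_i)\le P\,c_i(z)$.
\item $(1-\theta)\xi N\le1$, and $P\le\dfrac{(1+N)^s}{(1-\theta\xi)(1+\theta\xi N)}\,Z_p$.
\end{enumerate}
\end{lemma}

Let $\hat y_i=y_i$ if $\pi_i=1$ and $\hat y_i=0$ otherwise. Then $\hat{\mathbf y}\le\q$ almost surely, so $\|\hat{\mathbf y}\|_p\le Z_p$. Let $j$ maximise $\bar x_j$. All other creators have $\bar x_i\le\frac12$, so the first two parts give
\begin{equation}\label{eq:supply}
z\le\hat y_i+4Pc_i(z)+2P\xi\qquad\text{for all }i\ne j\text{ and }z\in[0,1].
\end{equation}
Applying this to a plan with $z_j=0$ and taking norms yields
\begin{equation}\label{eq:crude}
\OPT_p\le Z_p+P\,(4+2\xi n^{1/p}).
\end{equation}
This already settles total and maximum quality. We have not optimised the constants.

\begin{proposition}\label{prop:ends}
In every market, each NE of $\UF(0,0)$ has loss at most $5$ for $p=1$, and each NE of $\UF(\frac1{16},0)$ has loss at most $72$ for $p=\infty$.
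\end{proposition}

For intermediate $p$, the fee must be adapted to the market.

\begin{theorem}[A uniform fee attains the limit]\label{thm:upper}
Fix $1<p<\infty$. In every market there is a fee $\xi\in(0,\frac1{16}]$ such that every NE of $\UF(\xi,0)$ has loss at most $(1+o(1))\Lambda_p(n)$.
\end{theorem}

The proof assigns to each creator in an optimal plan an interval of fees. These fees are low enough for her to enter, and high enough to protect her pay from dilution. If every fee had a large loss, the intervals would be long. Some fee would then lie in many of them, and would not have a large loss after all.

Theorems~\ref{thm:lower} and~\ref{thm:upper} together show that exclusion, personal fees, subsidies, reallocation, a floor and equilibrium selection improve the worst-case guarantee by a factor of only $1+o(1)$. They may still help in particular markets.

Unbounded loss does not require the steep costs in \eqref{eq:hard}. For $1<p<2$ it already occurs with quadratic costs, the form simulated by \citet{zhu2025}.

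\begin{proposition}\label{prop:quad}
Fix $1<p<2$ and consider markets with $c_i(q)=a_iq^2$. If $a_i=2i^{2/p-1}$, every NE of every barrier has loss $\Omega((\ln n)^{1/p-1/2})$. In every such market, some uniform fee has loss $O((\ln n)^{1/p-1/2})$ in every NE.
\end{proposition}

Nor is the benchmark out of reach. A platform that may change the sharing rule can come within a constant factor of it with no barrier, by using a Tullock contest with exponent $p$.

\begin{proposition}\label{prop:power}
Let $1\le p<\infty$, and replace the shares $q_i/Q$ in $\UF(0,0)$ by $q_i^p/\sum_jq_j^p$. In every market a NE exists, and every NE has loss at most $288$.
\end{proposition}

\section{Oblivious Barriers}\label{sec:oblivious}

We now suppose that the platform must choose a uniform fee knowing only $n$ and $p$. The creators still play a NE of the actual market.

\begin{definition}[Worst-case loss]
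Let $\rho_n(\xi,\theta)$ be the supremum of the loss over all markets with $n$ creators and all NE of $\UF(\xi,\theta)$.
\end{definition}

For $1<p<\infty$, the effect of reallocation is captured by the constant
\[
\kappa(\theta)=\max_{t\ge0,\ (1-\theta)t\le1}\ \frac{t^s}{1+\theta t}
=\begin{cases}(1-\theta)^{1/p}&\text{if }\theta\le s,\\[2pt]
\frac1p\big(\frac{p-1}{\theta}\big)^{s}&\text{if }\theta\ge s,\end{cases}
\]
which decreases from $\kappa(0)=1$ to $\kappa(1)=(p-1)^s/p$.

\begin{theorem}[Optimal oblivious fee]\label{thm:oblivious}
Fix $1<p<\infty$ and $\theta\in[0,1]$.
\begin{enumerate}
\item Without a fee, $\rho_n(0,\theta)=(1+o(1))\,n^{1-1/p}$.
\item If $\xi=\xi_n$ satisfies $\xi\to0$ and $n\xi\to\infty$, then
\[
\rho_n(\xi,\theta)=(1+o(1))\,\kappa(\theta)\,\big(\xi^{1-p}+n\xi\big)^{1/p}.
\]
\item The fee $\xi=((p-1)/n)^{1/p}$ is asymptotically optimal, and
\[
\inf_{\xi\ge0}\rho_n(\xi,\theta)=(1+o(1))\,\kappa(\theta)\,p^{1/p}\Big(\frac{n}{p-1}\Big)^{(p-1)/p^2}.
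\]
\end{enumerate}
\end{theorem}

The two terms in part~2 correspond to the two kinds of barrier in \citet{zhu2025}. The term $\xi^{1-p}$ comes from a structural barrier: on the order of $1/\xi$ mediocre incumbents depress the rate of pay and keep out a creator who could make an outstanding item. The term $n\xi$ comes from the strategic barrier: the fee keeps out many creators who could each make a modest item almost for free. Their sum is a worst-case counterpart of the rise and fall seen in the simulation of \citet{zhu2025}.

\paragraph{Example: the $L^2$ metric.}
Without a fee, the worst-case loss is asymptotic to $\sqrt n$. The fee $1/\sqrt n$ lowers it to $\sqrt2\,n^{1/4}$. Returning all fees to the pool halves it again and leaves the same fee asymptotically optimal. Knowing the costs lowers it to $\sqrt{\ln n/(2\ln\ln n)}$, and no barrier in Definition~\ref{def:barrier} has a better asymptotic guarantee.

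\section{Conclusion}

We have determined the worst-case power of entry barriers under proportional rewards with convex costs, relative to a benchmark that omits one creator. There are two lessons for fixed $1<p<\infty$. (1) No barrier in our class guarantees constant loss, and a well-chosen uniform fee is asymptotically as good as any of them in the worst case (Theorems~\ref{thm:lower} and~\ref{thm:upper}). (2) For uniform fees, information matters more than reallocation. Knowing the costs takes the loss from polynomial to sublogarithmic, whereas reallocation improves an oblivious fee by only a constant factor (Theorem~\ref{thm:oblivious}).

Several questions remain. First, $\Lambda_p(n)$ grows very slowly and our estimates are asymptotic, so sharp bounds for markets of moderate size would be useful. Second, we have not proved upper bounds for creators who observe the set of entrants before choosing quality. Finally, it is open how quickly a platform can learn a good fee from the outcomes of past rounds.

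\newpage
\appendix

\section{Summary of Related Work}

The table lists the closest results on proportional rewards and lottery contests.

\begin{center}
\small
\begin{tabularx}{\textwidth}{lXXX}
\toprule
\textbf{Paper}&\textbf{Instrument}&\textbf{Creators}&\textbf{Result}\\
\midrule
\citet{fujiaolu2015}&Fees, subsidies, prizes and contest rule&Identical, with entry costs&Design for total effort\\
\citet{fuwu2020}&Biased shares&Heterogeneous&Optimal biases for general objectives\\
\citet{birmpas2022}&No barrier&Heterogeneous, three quality levels&Constant loss for total quality\\
\citet{zhu2025}&Uniform fee&Heterogeneous, convex costs&Order of exit; simulation of $L^p$ metrics\\
This paper&Fees, subsidies, exclusion, reallocation and a floor&Heterogeneous, convex costs&Asymptotically exact worst-case loss for $1<p<\infty$\\
\bottomrule
\end{tabularx}
\end{center}

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

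\begin{proof}
Fix the strategies of the others, and let $R_i(y)$ be the expected reward $\E[V(S)x_i]$ of creator $i$ when she enters with quality $y$. Note that $R_i(0)\le\lim_{y\downarrow0}R_i(y)$. If $V(S\cup\{i\})Q_{-i}>0$ with positive probability, then $R_i-c_i$ is strictly concave and has at most one maximiser on $[\tau,1]$. Otherwise $R_i$ is constant on $(0,1]$, and only $\tau$ can be a maximiser. So an entrant uses a single quality.

The utilities sum to at most $V(S)-\sum_{i\in S}\xi_i-\sum_ic_i(q_i)$, with equality if $S\neq\emptyset$. Each expected utility is nonnegative, because staying out is allowed. This gives \eqref{eq:budget}.

For existence we use a standard limiting argument in the style of \citet{dasgupta1986} and \citet{reny1999}. Treat staying out as an isolated point of the action set, and restrict qualities to $[1/k,1]$. A game with compact metric action sets and continuous utilities has a mixed NE \citep{glicksberg1952}, so the restricted game has a NE $\sigma^k$. Write $U_i$ for expected utility. Along a subsequence, $\sigma^k$ converges weakly to a profile $\sigma$, and $U_i(\sigma^k)\to u_i\ge0$ for each $i$.

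The utility of entering with a fixed $y>0$ is continuous in the others' actions, so $U_i(y,\sigma_{-i})\le u_i$. Letting $y\downarrow0$ gives $U_i(0,\sigma_{-i})\le u_i$ as well. Thus no action earns more than $u_i$ against $\sigma_{-i}$, and in particular $U_i(\sigma)\le u_i$. The sum of the utilities is a continuous function of the actions, so $\sum_iU_i(\sigma)=\sum_iu_i$. Hence $U_i(\sigma)=u_i$ for all $i$, and $\sigma$ is a NE.
\end{proof}

In a NE, the only randomness is therefore in the independent entry decisions. We use three consequences below. First, if $\pi_i>0$ and $y_i>0$, differentiating a finite sum gives
\begin{equation}\label{eq:foc}
y_iR_i'(y_i)=\E[\,Vx_i(1-x_i)\mid i\in S\,],
\end{equation}
where $V=V(S)$. Second, $Q$ is a sum of independent variables in $[0,1]$, so the Chernoff bound gives $\Pr[Q<\mu/2]\le e^{-\mu/8}$. This remains true conditional on a given creator entering, which can only increase $Q$. Third, we may use the inequality of \citet{harris1960}: if $f$ and $g$ are nondecreasing functions of independent Bernoulli variables, then $\E[fg]\ge\E[f]\,\E[g]$. The inequality reverses if one of the functions is nonincreasing instead.

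\section{Proof of Lemma~\ref{lem:rate}}

\begin{proof}
By Jensen's inequality, $Z_p^p\le\E\|\q\|_p^p=\sum_i\pi_iy_i^p$. Choose $\mu_p\ge24$ so that $e^{-\mu/8}\le\mu^{-p/(p-1)}$ for all $\mu\ge\mu_p$. We prove the lemma with $C_p=\mu_p$. If $\mu<\mu_p$, then $\sum_i\pi_iy_i^p\le\mu<C_p$ and we are done. So assume $\mu\ge\mu_p$, and consider only creators with $\pi_i>0$. Convexity of the costs implies $\Gamma\ge1$.

\medskip\noindent\textbf{Step 1: the expected fee income is small.}
Write $\xi_i^+$ and $\xi_i^-$ for the positive and negative parts of $\xi_i$, and let $W=1+\sum_{i\in S}\xi_i^+\ge V$. Applying Definition~\ref{def:barrier} to the set of subsidised creators shows that $\sum_i\xi_i^-\le1$. Together with \eqref{eq:budget}, this gives $\E[W-V]\le2$. Define
\[
G=\sum_{i\in S:\ 0<y_i<1}x_i(1-x_i)\in[0,1].
\]
A creator with $0<y_i<1$ can raise her quality, so $R_i'(y_i)\le c_i'(y_i)$. By \eqref{eq:foc} and \eqref{eq:budget},
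\[
\E[VG]\le\sum_i\pi_iy_ic_i'(y_i)\le\Gamma\sum_i\pi_ic_i(y_i)\le\Gamma .
\]
Hence $\E[WG]\le\Gamma+2\le3\Gamma$.

Let $T=\{i:y_i=1\}$. Since $c_i(1)>1$, inequality \eqref{eq:budget} gives $\sum_{i\in T}\pi_i\le1$. When $Q>0$, the shares sum to $1$ and are each at most $1/Q$, so
\[
1-G=\sum_{i\in S\setminus T}x_i^2+\sum_{i\in S\cap T}x_i\le\frac{1+|S\cap T|}{Q}.
\]
For any creator $l$ we have $\E[\,|S\cap T|\mid l\in S\,]\le2$. Splitting on whether $Q<\mu/2$ gives
\[
\E[\,1-G\mid l\in S\,]\le e^{-\mu/8}+6/\mu\le\tfrac12 ,
\]
and the same bound holds without conditioning. Now $W$ is a nonnegative combination of $1$ and the entry indicators. Therefore $\E[WG]\ge\frac12\E[W]$, and so $\E[W]\le6\Gamma$.

\medskip\noindent\textbf{Step 2: marginal costs are small.}
Let $X=\{i:\xi_i>6\Gamma\}$. Since $\sum_i\pi_i\xi_i^+\le6\Gamma$, we have $\sum_{i\in X}\pi_i\le1$. A creator $i\notin X\cup F$ can lower her quality, so $c_i'(y_i)\le R_i'(y_i)$. Given that she enters, $W$ is nondecreasing and $x_i$ is nonincreasing in the other entry indicators. By \eqref{eq:foc} and Harris's inequality,
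\[
y_ic_i'(y_i)\le\E[Wx_i\mid i\in S]\le\E[W\mid i\in S]\;\E[x_i\mid i\in S]\le12\Gamma\Big(\frac{2y_i}{\mu}+e^{-\mu/8}\Big).
\]
If also $y_i\ge\mu^{-1/(p-1)}$, then $e^{-\mu/8}\le y_i/\mu$. In that case $c_i'(y_i)\le36\Gamma/\mu$, so $i\in M$.

\medskip\noindent\textbf{Step 3: the remaining creators contribute little.}
A creator outside $F\cup M$ thus lies in $X$ or has $y_i^{p-1}<1/\mu$. The first group contributes at most $\sum_{i\in X}\pi_i\le1$ to $\sum_i\pi_iy_i^p$. The second contributes at most $\sum_i\pi_iy_i/\mu=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
The targets cost $\sum_i2z_i^p/H=2^{1-p}\le1$, so they form a plan. Removing any one creator leaves
\[
\OPT_p^p\ge2^{-p}(H-1)=(1-o(1))\,2^{-p}\ln n .
\]
Take any NE of any barrier. If $\mu=0$, its loss is infinite. Otherwise Lemma~\ref{lem:rate} applies with $\Gamma=p+\gamma$. Let $\beta=H^{1/\gamma}=e^{1/\ln H}$ and $d=(\beta/2)^p$. Then $d\to2^{-p}$ and $(\beta z_i)^p=d/i$. We split $\sum_{i\in F\cup M}\pi_iy_i^p$ into three groups.

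\medskip\noindent\textbf{Group 1: $y_i>\beta z_i$.}
Here $(y_i/z_i)^\gamma>H$, so $c_i(y_i)\ge y_i^p$. By \eqref{eq:budget}, this group contributes at most $1$.

\medskip\noindent\textbf{Group 2: $i\in F$ and $y_i\le\beta z_i$.}
If $\tau=0$, the contribution is zero. Otherwise $i\le d/\tau^p$ for each member, so the contribution is at most $d$.

\medskip\noindent\textbf{Group 3: $i\in M$ and $y_i\le\beta z_i$.}
Let $a=\mu^{-1/(p-1)}$ and $K=(36\Gamma H)^{1/(p-1)}$. Since $c_i'(y)\ge y^{p-1}/H$, membership of $M$ gives $a\le y_i\le Ka$. Hence $i\le d/a^p$ and $y_i^p\le\min\{d/i,(Ka)^p\}$. The contribution is at most
\[
\int_0^{d/a^p}\min\{d/t,(Ka)^p\}\,\mathrm dt=d\,(1+p\ln K)=d\Big(1+\frac{\ln(36\Gamma H)}{s}\Big).
\]

Since $\ln(36\Gamma H)=(1+o(1))\ln\ln n$, we obtain
\[
Z_p^p\le C_p+1+2d+\frac ds\ln(36\Gamma H)=(1+o(1))\,2^{-p}\,\frac{\ln\ln n}{s}.
\]
This bound does not depend on the barrier. Dividing gives $(\OPT_p/Z_p)^p\ge(1-o(1))\,s\ln n/\ln\ln n$.
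\end{proof}

\section{Proof of Lemma~\ref{lem:supply}}

\begin{proof}
Let $v=(\E\sqrt V)^2\ge1$, so that $P=\mu/v$.

\medskip\noindent\textbf{Part 1.}
For $y>0$, monotonicity of $V$ and the Cauchy--Schwarz inequality give
\[
R_i(y)=\E\Big[\frac{V(S\cup\{i\})\,y}{y+Q_{-i}}\Big]\ge\E\Big[\frac{Vy}{y+Q}\Big]\ge\frac{vy}{y+\mu}\ge\frac{y}{y+P}.
\]
Since $\pi_i<1$, the creator's equilibrium utility is zero. So $y/(y+P)\le c_i(y)+\xi$ for all $y\in(0,1]$. Letting $y\downarrow0$ shows that $P>0$.

We may assume $z>0$. Put $b=c_i(z)$ and $w=z/P$, and take $y=tz$ with $t\in(0,1]$. Convexity gives $c_i(y)\le tb$, so
\[
w\le(b+\xi/t)(1+tw).
\]
If $\xi=0$, let $t\downarrow0$. Otherwise put $r=\sqrt\xi\le\frac14$. If $w\le r$, then $t=1$ gives $w\le(1+r)(b+\xi)$. If $w>r$, then $t=r/w$ gives $w\le(b+rw)(1+r)$, and hence
\[
w\le\frac{1+r}{1-r-r^2}\,b\le(1+4r)\,b .
\]

\noindent\textbf{Part 2.}
We may assume $y_i<z\le1$. We first note that $x_i=1$ almost surely on the event $Q_{-i}=0$. This is clear if $y_i>0$. If $y_i=0$ and it failed, an arbitrarily small positive quality would raise the reward by a fixed amount. Thus $1-x_i=Q_{-i}/(Q_{-i}+y_i)$ almost surely, with $0/0=0$. This expression is nondecreasing in the entry indicators, as is $V$.

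Raising quality is not profitable, so
\[
c_i'(y_i)\ge\E\Big[\frac{V(1-x_i)}{Q};\ Q_{-i}>0\Big].
\]
By the Cauchy--Schwarz inequality and then Harris's inequality,
\[
\mu\,c_i'(y_i)\ge\Big(\E\sqrt{V(1-x_i)}\Big)^2\ge\Big(\E\big[\sqrt V(1-x_i)\big]\Big)^2\ge v\,(1-\bar x_i)^2 .
\]
The claim follows because $c_i(z)\ge c_i'(y_i)(z-y_i)$.

\medskip\noindent\textbf{Part 3.}
The bound $(1-\theta)\xi N\le1$ follows from \eqref{eq:budget}. H\"older's inequality gives $\|\q\|_p\ge Q\,|S|^{-s}$ for $S\ne\emptyset$. By independence and Jensen's inequality,
\[
Z_p\ge\sum_i\pi_iy_i\,\E\big[(1+|S\setminus\{i\}|)^{-s}\big]\ge\mu\,(1+N)^{-s}.
\]
Moreover,
\[
\Var\sqrt V\le\E\big(\sqrt V-\sqrt{\E V}\big)^2\le\frac{\Var V}{\E V}\le\frac{\theta^2\xi^2N}{1+\theta\xi N}\le\theta\xi .
\]
Hence $v=\E V-\Var\sqrt V\ge(1-\theta\xi)(1+\theta\xi N)$. Combining the bounds on $\mu$ and $v$ completes the proof.
\end{proof}

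\section{Proof of Proposition~\ref{prop:ends}}

\begin{proof}
For $p=1$ and $\xi=0$ we have $P=\mu=Z_1$, so \eqref{eq:crude} gives $\OPT_1\le5Z_1$. For $p=\infty$, $\xi=\frac1{16}$ and $\theta=0$, Lemma~\ref{lem:supply}(3) gives $P\le17Z_\infty$. Then \eqref{eq:crude} gives $\OPT_\infty\le(1+17\cdot\frac{33}{8})Z_\infty\le72Z_\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Fix a market. Call a number $Z>0$ a \emph{ceiling} if, for every $\xi\in(0,\frac1{16}]$, some NE of $\UF(\xi,0)$ has $Z_p\le Z$. If $Z$ is not a ceiling, then some fee has $Z_p>Z$ in every NE. It therefore suffices to bound $\OPT_p/Z$ for every ceiling $Z$.

Let $Z$ be a ceiling, and for each $\xi$ choose such a NE. Lemma~\ref{lem:supply}(3) gives $P\le(1+1/\xi)^sZ\le2\xi^{-s}Z$. Divide \eqref{eq:supply} by $Z$. For each $\xi\in(0,\frac1{16}]$ we obtain a creator $j(\xi)$ and a vector $\mathbf h^\xi\ge0$ with $\|\mathbf h^\xi\|_p\le1$ such that
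\begin{equation}\label{eq:ceiling}
z/Z\le h_i^\xi+8\xi^{-s}c_i(z)+4\xi^{1/p}\qquad\text{for all }i\ne j(\xi)\text{ and }z\in[0,1].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eps\in(0,\frac14)$. The constants $C_1,C_2,C_3$ below depend only on $p$ and $\eps$. Let $\xi_0=(\eps^2/4)^p$, and choose a plan $\z$ with $z_{j(\xi_0)}=0$ and $\|\z\|_p\ge\OPT_p$. Write $\zeta_i=z_i/Z$ and $w_i=\zeta_i^p$.

\medskip\noindent\textbf{Step 1: discard very large and very small items.}
If $\zeta_i>\eps$, then $4\xi_0^{1/p}=\eps^2\le\zeta_i/2$. So \eqref{eq:ceiling} gives $\zeta_i\le2h_i^{\xi_0}+16\xi_0^{-s}c_i(z_i)$. The weights $w_i$ of these creators thus sum to at most $(2+16\xi_0^{-s})^p$. The weights below $1/n$ sum to at most $1$. Let
\[
I=\{i:1/n\le w_i\le\eps^p\},\qquad L=\sum_{i\in I}w_i .
\]
Then $(\OPT_p/Z)^p\le L+C_1$. We may assume $L\ge\sqrt{\ln n}\ge1$, since otherwise the required bound holds for large $n$.

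\medskip\noindent\textbf{Step 2: give each creator an interval of fees.}
For $i\in I$ let $b_i=c_i(z_i)+w_i/L$, so that $\sum_{i\in I}b_i\le2$. Define the possibly empty interval
\[
J_i=\{\xi>0:\ 8\xi^{-s}b_i\le\eps\zeta_i\ \text{ and }\ 4\xi^{1/p}\le\eps\zeta_i\}
=\Big[\Big(\frac{8b_i}{\eps\zeta_i}\Big)^{1/s},\ \Big(\frac\eps4\Big)^pw_i\Big].
\]
Since $w_i/\zeta_i=w_i^s$, the left endpoint is at least $w_iL^{-1/s}$. Hence
\[
J_i\subseteq\big[\,n^{-1}L^{-1/s},\ \tfrac1{16}\,\big].
\]
Taking the logarithm of the ratio of the endpoints gives
\begin{equation}\label{eq:length}
\int_{J_i}\frac{\mathrm d\xi}{\xi}\ge\frac1s\ln\frac{w_i}{b_i}-C_2 .
\end{equation}
This also holds when $J_i$ is empty, because that logarithm is then negative.

\medskip\noindent\textbf{Step 3: no fee lies in too many intervals.}
If $\xi\in J_i$ and $i\ne j(\xi)$, then \eqref{eq:ceiling} gives $(1-2\eps)\zeta_i\le h_i^\xi$. If $j(\xi)\in I$, its weight is at most $\eps^p$. So for every $\xi$,
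\begin{equation}\label{eq:overlap}
\sum_{i\in I:\ \xi\in J_i}w_i\le\lambda_\eps:=(1-2\eps)^{-p}+\eps^p .
\end{equation}

\noindent\textbf{Step 4: average over the fees.}
Integrate \eqref{eq:overlap} against $\mathrm d\xi/\xi$ over $[n^{-1}L^{-1/s},\frac1{16}]$ and use \eqref{eq:length}:
\[
\frac1s\sum_{i\in I}w_i\ln\frac{w_i}{b_i}-C_2L\le\lambda_\eps\Big(\ln n+\frac{\ln L}{s}\Big).
\]
By concavity of the logarithm, $\sum_{i\in I}\frac{w_i}{L}\ln\frac{b_i}{w_i}\le\ln\frac2L$. Therefore
\[
L(\ln L-C_3)\le\lambda_\eps\,(s\ln n+\ln L).
\]
As $L\ge\sqrt{\ln n}$, this gives $(1-o(1))L\ln L\le\lambda_\eps s\ln n$. It follows that
\[
(\OPT_p/Z)^p\le L+C_1\le(\lambda_\eps+o(1))\,\frac{s\ln n}{\ln\ln n},
\]
where the error term depends only on $n$, $p$ and $\eps$. Finally, $\lambda_\eps\to1$ as $\eps\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:quad}}

\begin{proof}
\textbf{Lower bound.}
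Let $a_i=2i^{2/p-1}$. The vector $z_i=i^{-1/p}/\sqrt{2H}$ costs exactly $1$, so $\OPT_p^p\ge(H-1)/(2H)^{p/2}$. It remains to show that $Z_p=O(1)$. We may assume $\mu>0$, and we apply Lemma~\ref{lem:rate} with $\Gamma=2$.

The set $F$ contributes nothing if $\tau=0$. Otherwise its members with $i\le\tau^{-p}$ contribute at most $1$. Its other members have $c_i(\tau)\ge\tau^p$, so they contribute at most $1$ by \eqref{eq:budget}.

For $i\in M$ we have $\mu^{-1/(p-1)}\le y_i\le18\,i^{1-2/p}/\mu$. This forces $i\le k:=18^{p/(2-p)}\mu^{p/(p-1)}$, and so
\[
\sum_{i\in M}y_i^p\le\frac{18^p}{\mu^p}\sum_{i\le k}i^{p-2}\le\frac{18^p\,k^{p-1}}{(p-1)\,\mu^p}=O(1).
\]

\noindent\textbf{Upper bound.}
Order the creators so that $1<a_1\le\dots\le a_n$, and let $Z$ be a ceiling as in Appendix~\ref{app:upper}. For an integer $1\le k<n$, take $\xi=1/(16k)$ and $z=(ka_{k+1})^{-1/2}$. Choose $k$ of the first $k+1$ creators, avoiding $j(\xi)$. Each has $c_i(z)\le1/k$. Taking the $L^p$ norm of \eqref{eq:ceiling} over them gives
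\[
k^{1/p}z/Z\le1+8\cdot16^s+4\le133,
\qquad\text{that is,}\qquad a_{k+1}\ge k^{2/p-1}/(133Z)^2 .
\]
For any plan with $z_1=0$, H\"older's inequality now gives
\[
\sum_{i\ge2}z_i^p\le\Big(\sum_{i\ge2}a_iz_i^2\Big)^{p/2}\Big(\sum_{i\ge2}a_i^{-p/(2-p)}\Big)^{1-p/2}\le(133Z)^pH^{1-p/2}.
\]
So every ceiling satisfies $\OPT_p/Z\le133H^{1/p-1/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:power}}

\begin{proof}
The existence argument in Appendix~\ref{app:basic} applies without change. Consider a NE with expected utilities $u_i\ge0$, which sum to at most $1$. Let $j$ maximise $u_j$, so that $u_i\le\frac12$ for $i\ne j$. Take a plan with $z_j=0$, and put $b_i=c_i(z_i)$.

By Markov's inequality, $\|\q\|_p\le4Z_p$ with probability at least $\frac34$. Suppose that a creator with $z_i>0$ deviates to quality $z_i/8$. She pays at most $b_i/8$ and receives at least $\frac34f_i$ in expectation, where
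\[
f_i=\frac{z_i^p}{z_i^p+(32Z_p)^p}.
\]
Hence $f_i\le\frac43(u_i+b_i/8)\le\frac56$, and
\[
z_i^p=(32Z_p)^p\frac{f_i}{1-f_i}\le(32Z_p)^p(8u_i+b_i).
\]
Summing over $i$ gives $\|\z\|_p\le32\cdot9^{1/p}Z_p\le288Z_p$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oblivious}}

The lower bounds rest on the following construction.

\begin{lemma}\label{lem:incumbents}
Let $1<p<\infty$, and let $m$ be an integer with $2\le m\le n-2$ and $(1-\theta)\xi m<1$. Then
\[
\rho_n(\xi,\theta)^p\ge\frac{m^{p-1}}{(1+\theta\xi(m+1))^p}\,\big(1+(n-m-2)\xi^p\big).
\]
\end{lemma}

\begin{proof}
Write $V_k=1+\theta\xi k$. Choose $y\in(0,1)$ so small that $P_0=my/V_{m+1}$ satisfies $P_0(1+\xi)<1$. For a large exponent $g$, the market has $m$ incumbents and $n-m$ outsiders, with costs
\[
c_{\rm in}(q)=\frac{V_m(m-1)}{m^2g}\Big(\frac qy\Big)^{g},\qquad
c_{\rm out}(q)=\big(\xi^g+(q/P_0)^g\big)^{1/g}-\xi .
\]
For large $g$, both satisfy the assumptions of Section~\ref{sec:model}.

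We claim that it is a NE for the incumbents to enter with quality $y$ and the outsiders to stay out. An incumbent's utility is concave in her quality. At $y$, her marginal reward and marginal cost both equal $V_m(m-1)/(m^2y)$. Her utility there is $(1-(1-\theta)\xi m)/m-c_{\rm in}(y)$, which is positive for large $g$. An outsider who enters with quality $q$ receives at most $V_{m+1}q/(my)=q/P_0\le c_{\rm out}(q)+\xi$. This proves the claim, and the NE has $Z_p^p=my^p$.

As $g\to\infty$ with $n$ fixed, $c_{\rm out}(q)\to\max\{0,q/P_0-\xi\}$. Whichever creator is removed, at least $n-m-1$ outsiders remain. Fix $\delta\in(0,1)$. Let one of them produce $(1-\delta)P_0$, and let $n-m-2$ others produce $\xi P_0$ each. For large $g$ this is a plan, so
\[
\OPT_p^p\ge P_0^p\big((1-\delta)^p+(n-m-2)\xi^p\big).
\]
Divide by $my^p$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
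\textbf{Upper bounds in parts 1 and 2.}
Let $B=n^s$ in part~1, where $\xi=0$, and let $B=\kappa(\theta)\xi^{-s}$ in part~2. In both cases $B\to\infty$, and the claimed value is $(1+o(1))B(1+n\xi^p)^{1/p}$. Take any market and any NE. Lemma~\ref{lem:supply}(3) gives
\begin{equation}\label{eq:P}
P\le(1+o(1))\,B\,Z_p .
\end{equation}
In part~1 this uses $N\le n$. In part~2 it uses $(1+N)^s\le1+N^s$ and the definition of $\kappa$ with $t=\xi N$.

Suppose first that $\mu\le\sqrt B\,Z_p$. Since $P\le\mu$, inequality \eqref{eq:crude} bounds the loss by $1+\sqrt B\,(4+2\xi n^{1/p})$. This is of smaller order than the claimed value.

Suppose instead that $\mu>\sqrt B\,Z_p$. We show that all expected shares are small. Let $\q'$ be an independent copy of $\q$, and let $\eta_i$ be independent uniform signs. The usual symmetrisation argument gives
\[
\E|Q-\mu|\le\E\Big|\sum_i\eta_i(q_i-q_i')\Big|\le2\,\E\|\q\|_2\le2\,\E\sqrt{\|\q\|_\infty Q}\le2\sqrt{Z_p\,\mu}.
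\]
By Markov's inequality, $\Pr[Q<\mu/2]\le4B^{-1/4}$. Hence, for every $i$,
\[
\bar x_i\le4B^{-1/4}+2\,\E[q_i]/\mu\le4B^{-1/4}+2B^{-1/2}=o(1).
\]
Parts 1 and 2 of Lemma~\ref{lem:supply} now give $z_i\le\hat y_i+(1+o(1))P(c_i(z_i)+\xi)$ for every plan $\z$, uniformly in $i$. The vector of costs lies in the simplex $\{\mathbf b\ge0:\sum_ib_i\le1\}$, and a convex function on a simplex is maximised at a vertex. So $\sum_i(c_i(z_i)+\xi)^p\le(1+\xi)^p+n\xi^p$, and
\[
\OPT_p\le Z_p+(1+o(1))\,P\,(1+n\xi^p)^{1/p}.
\]
Together with \eqref{eq:P}, this proves the upper bounds.

\medskip\noindent\textbf{Lower bounds in parts 1 and 2.}
For part~1, apply Lemma~\ref{lem:incumbents} with $m=n-2$. For part~2, let $t>0$ attain the maximum that defines $\kappa(\theta)$, and take $m=\lceil t/\xi\rceil-1$. Then $(1-\theta)\xi m<1$, $\xi m\to t$, $m\to\infty$ and $m=o(n)$. Lemma~\ref{lem:incumbents} gives
\[
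\rho_n(\xi,\theta)^p\ge(1-o(1))\,\kappa(\theta)^p\,\xi^{1-p}(1+n\xi^p).
\]

\noindent\textbf{Part 3.}
The function $\xi^{1-p}+n\xi$ is minimised at $\xi=((p-1)/n)^{1/p}$, where it equals $p\,(n/(p-1))^s$. This fee satisfies the conditions of part~2, so it achieves the stated value, which is of order $n^{s/p}$.

It remains to show that no sequence of fees does better. After passing to a subsequence, either part~2 applies or one of the following cases holds.

\medskip\noindent\textbf{Case 1:} $n\xi\le C$ for a constant $C\ge1$. Lemma~\ref{lem:incumbents} with $m=\lfloor n/(2C)\rfloor$ gives $\rho_n=\Omega(n^s)$.

\medskip\noindent\textbf{Case 2:} $\xi$ is bounded away from $0$ and $(1-\theta)\xi<\frac12$. Lemma~\ref{lem:incumbents} with $m=2$ gives $\rho_n^p\ge(n-4)\big(\xi/(1+3\xi)\big)^p$, so $\rho_n=\Omega(n^{1/p})$.

\medskip\noindent\textbf{Case 3:} $(1-\theta)\xi\ge\frac12$. Take $c_i(q)=(2q)^n/n$ for all $i$, so that $\OPT_p\ge\frac12(n-1)^{1/p}$. A NE exists by Lemma~\ref{lem:basic}, and \eqref{eq:budget} gives $Z_p\le\E|S|\le2$. So $\rho_n=\Omega(n^{1/p})$.

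\medskip
Both $n^s$ and $n^{1/p}$ grow faster than $n^{s/p}$, which completes the proof.
\end{proof}

\end{document}
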